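# FIXED DESIGN REGRESSION UNDER ASSOCIATION WITHOUT SUMMABLE COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observations $Y_i=g(x_i)+\sigma\xi_i$ are taken at points of a compact subset of $\Re^d$. The errors form a strictly stationary, associated sequence with mean 0, variance 1 and covariances $\gamma_l$. Summability of the $\gamma_l$ is the standard condition for asymptotic normality of linear estimates in this model, and we ask whether the arrangement of the design points can replace it. The points are drawn once, independently from a distribution $\mu$, and then held fixed. The estimates are contrasts, with weights proportional to $\psi(x_i)$ for a bounded function $\psi$ of $\mu$-mean zero. It is shown that, for almost every design, the contrast is asymptotically normal with the variance it would have under independence, simultaneously for all associated error sequences with $\gamma_l=o(l^{-1/2}\log^{-3}l)$. The convergence is uniform under common bounds on the covariances and on the tails of $\xi_1^2$. For almost every design the exponent $1/2$ is sharp. The conclusion fails for a Gaussian sequence with $\gamma_l=O(l^{-1/2}\log l)$, and non-normal limits occur for associated error laws which vary with the sample size and obey the same bound.

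*Key words and phrases:* Fixed design regression, association, long-range dependence, contrasts, asymptotic normality, Stein's method, chaining.

## 1 Introduction

Let $x_1,x_2,\ldots$ be design points in a compact set $S\subset\Re^d$, and suppose that

$$Y_i=g(x_i)+\sigma\xi_i,\qquad 1\le i\le n. \tag{1.1}$$

Here $g$ is unknown, $\sigma>0$, and $\{\xi_i\}$ is a strictly stationary, associated sequence of random variables (r.v.s) with mean 0, variance 1 and $\gamma_l=Cov(\xi_0,\xi_l)$. Roussas (2001) proved asymptotic normality of linear estimates $g_n(x)=\sum_i w_{ni}(x)Y_i$ under assumptions which include $\sum|\gamma_l|<\infty$ and $\max_i|w_{ni}(x)|=O(n^{-1})$.

If weights of this size are to concentrate their mass near $x$, every neighborhood of $x$ must contain a fixed positive fraction of the design points. The setting is thus essentially that of a replicated experiment, in which the replicates at different points can be interleaved in many ways. The proof in Roussas (2001) bounds each weight by the largest one and makes no use of the interleaving. This suggests a question. *Can the arrangement of the design points take the place of summability, and how slowly may the covariances then decay?*

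No arrangement affects the sample mean. We therefore study contrasts, such as $g_n(x)-g_n(x')$. For bounded weight functions and almost every design, the answer is that the critical decay changes from $l^{-1}$ to $l^{-1/2}$ (Theorems 3.1 and 4.1). The exceptional set of designs does not depend on the errors, whose law may be chosen after the design is known. The positive result also covers shrinking bandwidths, under a correspondingly stronger condition on the covariances (Corollary 3.1).

Summable covariances underlie the central limit theorem of Newman (1980) and its versions for weighted sums; see Peligrad and Utev (1997), Liang and Jing (2005) and, for Stein's method, Goldstein and Wiroonsri (2018). For unweighted sums, normality can fail even when $\sum_{l\le n}\gamma_l$ diverges logarithmically (Herrndorf (1984)). Bulinski (2011) treated slowly varying divergence under an additional uniform integrability condition on the sums. Robinson (1997) allowed long memory in fixed design regression for errors which are linear in martingale differences. No such structure is assumed here.

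That a *random* design lessens the effect of long memory is known from Csörgő and Mielniczuk (1999), Efromovich (1999) and Yang (2001), where probabilities are averaged over the design. It is also classical that, for a *given* law satisfying mild conditions, most weighted sums are nearly normal (Sudakov (1978), Diaconis and Freedman (1984)). There the exceptional weights depend on the law. We know of no earlier result which gives one design for a whole class of long-range dependent associated errors, or which identifies the threshold for such a statement.

Section 2 establishes the required properties of the design. Its chaining argument follows Rudelson and Vershynin (2008) and Krahmer et al. (2014). Asymptotic normality is proved in Section 3, and sharpness in Section 4. We first recall the dependence condition.

**Definition 1.1.** A family of r.v.s is *positively associated* (PA) if $Cov(F,G)\ge0$ whenever $F$ and $G$ are square integrable, coordinatewise nondecreasing functions of finitely many of its members. It is *negatively associated* (NA) if $Cov(F,G)\le0$ whenever, in addition, $F$ and $G$ depend on disjoint subfamilies. "Associated" means PA or NA.

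Stationary sequences are indexed by $\mathbb Z$, which entails no loss. Weight vectors are extended by 0 outside $\{1,\ldots,n\}$. Limits are as $n\to\infty$, $\Phi$ is the standard normal distribution function, and $C$ denotes a positive constant which may change from line to line.

## 2 Properties of Almost Every Design

**Assumptions (A)**

(A1) The design $x_1,x_2,\ldots$ is a realization of independent r.v.s with distribution $\mu$ on $S$.

(A2) The Borel functions $\psi_n:S\to\Re$ satisfy $\int\psi_n\,d\mu=0$, $\int\psi_n^2\,d\mu=1$ and $|\psi_n|\le B_n$, where $B_n^2\le n^{1/2}$ for large $n$.

Suppressing $n$, set

$$a_i=\psi_n(x_i),\qquad b_i=a_i/\|a\|_2\quad(1\le i\le n),\qquad W_n=\sum_i b_i\xi_i. \tag{2.1}$$

Thus $W_n$ is the centered contrast $\sum a_i(Y_i-\mathcal EY_i)$, divided by the standard deviation it would have under independence. For any $b\in\Re^n$, let

$$\beta(b)=\max_i|b_i|,\qquad \phi(b)=\max_\theta\Big|\sum_j b_je^{\mathrm ij\theta}\Big|,\qquad r(l)=\sum_i b_ib_{i+l},$$

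$$\Theta(b)=\sup_{v:\mathbb Z\to[-1,1]}\ \frac1n\sum_{t=1}^n\ \max_{0<|l|<n}\Big|\sum_i b_ib_{i+l}\,v_{t-i}\Big|. \tag{2.2}$$

By Parseval's identity, convolution with $b$ has norm $\phi(b)$ on $\ell^2$. The choice $v\equiv1$ gives $|r(l)|\le\Theta(b)$ for $l\ne0$. A single sequence $v$ can match the signs of $b_ib_{i+l}$ for one shift $t$. Smallness of $\Theta(b)$ says that it cannot do so for many shifts.

**Theorem 2.1.** Under (A1)–(A2), for almost every design, $\|a\|_2^2/n\to1$ and, for all large $n$,

$$\beta(b)\le CB_nn^{-1/2},\qquad \phi^2(b)\le C\log n,\qquad \Theta(b)\le CB_n^2n^{-1/2}\log^2n.$$

Three known inequalities are used in the proof. In the first two, $a_1,\ldots,a_n$ are independent with mean 0 and $|a_i|\le B$, and $a'$ is an independent copy of $a$.

(I) *Decoupling* (Foucart and Rauhut (2013), Theorem 8.11). For vectors $z_{ik}$ in a finite-dimensional space and convex $\Psi$,
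$$\mathcal E\Psi\Big(\sum_{i\ne k}a_ia_kz_{ik}\Big)\le\mathcal E\Psi\Big(4\sum_{i\ne k}a_ia_k'z_{ik}\Big).$$

(II) *Talagrand's inequality* (Boucheron et al. (2013), Chapter 7). If $N$ is convex and $L$-Lipschitz for the Euclidean norm, then $P(|N(a)-\mathcal EN(a)|>uBL)\le Ce^{-u^2/C}$.

(III) *Matrix Khintchine inequality* (Tropp (2015), Theorem 4.1.1). If $A_1,\ldots,A_k$ are $d_1\times d_2$ matrices of operator norm at most $B$, and the $e_q$ are independent random signs, then $\mathcal E\|\sum e_qA_q\|\le B\{2k\log(d_1+d_2)\}^{1/2}$.

**Proof.** In this proof probabilities refer to the design, and $B=B_n\ge1$. Apply Bernstein's inequality to $\sum(a_i^2-1)$, and to $\sum a_je^{\mathrm ij\theta}$ on a grid of mesh $n^{-3}$. It shows that $\|a\|_2^2/n\to1$ almost surely, and that

$$\phi(a)\le C(n\log n)^{1/2} \tag{2.3}$$

with probability at least $1-n^{-10}$. The first two bounds follow by the Borel–Cantelli lemma.

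Define $\Theta(a,a')$ by (2.2), with $a_ia'_{i+l}$ in place of $b_ib_{i+l}$, and fix $a$ satisfying (2.3). Let $U_{t,l}$ be the matrix with entries

$$U_{t,l}(j,k)=a_{t-j}I(k=t-j+l),\qquad |j|<n,\quad 1\le k\le n.$$

Each row and column has at most one nonzero entry, so $\|U_{t,l}\|\le B$. Let $\mathcal V$ be the set of matrices $V=\sum_{t=1}^n e_tU_{t,l_t}$ with $e_t=\pm1$ and $0<|l_t|<n$. It has at most $(4n)^n$ elements, and

$$n\Theta(a,a')=\max_{V\in\mathcal V}\|Va'\|_1\le(2n)^{1/2}\max_{V\in\mathcal V}\|Va'\|_2. \tag{2.4}$$

Put $T_c=\{t:t+l_t=c\}$. The entry $V(j,k)$ equals $\sum_{t\in T_{j+k}}e_ta_{t-j}$. Hence the Frobenius norm satisfies

$$\|V\|_F^2\le\sum_c\sum_{j\in\mathbb Z}\Big(\sum_{t\in T_c}e_ta_{t-j}\Big)^2\le\phi^2(a)\sum_c|T_c|\le Cn^2\log n. \tag{2.5}$$

Next, use Maurey's sampling argument. Choose $k$ of the $n$ summands of $V$ at random with replacement, and let $\widehat V$ be $n/k$ times their sum. By symmetrization and (III), $\mathcal E\|\widehat V-V\|\le CBn(k^{-1}\log n)^{1/2}$. As $V$ varies, $\widehat V$ takes at most $(4n^2)^k$ values. Therefore $\mathcal V$ contains a net of at most $(4n^2)^k$ elements and of radius $CBn(k^{-1}\log n)^{1/2}$ in operator norm.

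Use these nets for $k=2^q$, $0\le q\le Q=\lceil\log_2n\rceil$, the last net being $\mathcal V$ itself. Taking differences of successive approximations, write each $V$ as $M_0+\cdots+M_Q$. Here $M_q$ ranges over at most $(4n^2)^{2^{q+1}}$ matrices, and

$$\|M_q\|\le CBn(2^{-q}\log n)^{1/2},\qquad \|M_q\|_F\le Cn(\log n)^{1/2}.$$

The map $a'\mapsto\|M_qa'\|_2$ is convex and $\|M_q\|$-Lipschitz, with mean at most $\|M_q\|_F$. Apply (II) with $u^2=C2^q\log n$. Outside an event of probability $n^{-10}$, all these matrices satisfy $\|M_qa'\|_2\le CB^2n\log n$. Summing over $q$ and using (2.4), we get

$$P\{\Theta(a,a')>z\}\le2n^{-10},\qquad z=CB^2n^{1/2}\log^2n.$$

Finally, $\Theta(a)$ is a seminorm of the array $(a_{t-j}a_{t-j+l})_{t,l,j}$, in which $l\ne0$. Also, $\Theta(a,a')\le nB^2$ always. Thus (I) gives

$$\mathcal E\{\Theta(a)-4z\}_+\le4\,\mathcal E\{\Theta(a,a')-z\}_+\le8B^2n^{-9}.$$

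Hence $P\{\Theta(a)>5z\}\le n^{-2}$ for large $n$. Since $\Theta(b)=\Theta(a)/\|a\|_2^2$, the Borel–Cantelli lemma completes the proof. ■

## 3 Asymptotic Normality

From now on the design is fixed and probabilities refer to the errors. Let $\tau$ be a function with $\tau(T)\to0$ as $T\to\infty$, and let $\chi_n\ge1$.

**Assumptions (B)**

(B1) The sequence $\{\xi_i\}$ is strictly stationary and associated, with mean 0 and variance 1.

(B2) $\mathcal E[\xi_0^2I(|\xi_0|>T)]\le\tau(T)$ for $T\ge1$.

(B3) $1+\sum_{0<|l|<n}|\gamma_l|\le\chi_n$.

Let $\mathcal P_n$ be the class of error laws which satisfy (B1)–(B3).

**Comments on the assumptions**

(a) Any single law with finite variance satisfies (B2) for some $\tau$. A common bound on $\mathcal E|\xi_0|^{2+\delta}$ gives $\tau(T)=CT^{-\delta}$.

(b) Under NA, the covariances are automatically summable. Growth of $\chi_n$ is therefore relevant to PA errors.

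(c) Newman's inequality compares $W_n$ with a sum of independent r.v.s at a cost of order $\sum_{l\ne0}|\gamma_l|\sum_i|b_ib_{i+l}|$. For bounded $B_n$, this need not be small even when the covariances are summable. The proof below retains the signs of the products $b_ib_{i+l}$.

**Theorem 3.1** *(asymptotic normality).* Under (A1)–(A2), almost every design has the following property. For every $\tau$ as above and every sequence $\chi_n$ with

$$B_n^2\,\chi_n\log^3n=o(n^{1/2}), \tag{3.1}$$

it holds that

$$\sup_{\mathcal P_n}\ \sup_z|P(W_n\le z)-\Phi(z)|\to0.$$

In particular, if $B_n$ is bounded, then $W_n\xrightarrow{d}N(0,1)$ for every error sequence which satisfies (B1) and $\gamma_l=o(l^{-1/2}\log^{-3}l)$.

To apply the theorem to two regression values, let $K_n$ and $K_n'$ be nonnegative window functions for the points $x$ and $x'$, and put

$$g_n(x)=\frac{\sum K_n(x_i)Y_i}{\sum K_n(x_i)},\qquad g_n(x')=\frac{\sum K_n'(x_i)Y_i}{\sum K_n'(x_i)}.$$

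Write $g_n(x)-g_n(x')=\sum w_iY_i$.

**Corollary 3.1.** Assume (A1). Suppose that $K_nK_n'=0$, that both functions have $\mu$-integral 1 and are bounded by $M_n$, and that $\int K_n^2\,d\mu\ge cM_n$ for some $c>0$. If $M_n\chi_n\log^3n=o(n^{1/2})$, then, for almost every design,

$$\frac{g_n(x)-g_n(x')-\mathcal E[g_n(x)-g_n(x')]}{\sigma\|w\|_2}\xrightarrow{d}N(0,1),$$

uniformly over $\mathcal P_n$ in Kolmogorov distance.

If $x$ and $x'$ are atoms of $\mu$, the windows may be normalized indicators of these points. Then $M_n$ is constant and the estimate is unbiased. For the usual kernels with bandwidth $h$, and a design density bounded above and below near $x$ and $x'$, $M_n$ is of order $h^{-d}$.

The theorem rests on the following inequality for deterministic weights.

**Proposition 3.1.** Let $\sum b_i^2=1$, and write $\beta,\phi,\Theta$ for $\beta(b),\phi(b),\Theta(b)$. For $T\ge1$, put

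$$\varepsilon=T^2\phi^2\chi_n(\Theta+\beta). \tag{3.2}$$

Under (B1)–(B3), with an absolute constant $C$,

$$\sup_z\Big|P\Big(\sum b_i\xi_i\le z\Big)-\Phi(z)\Big|\le C\{\tau(T)^{1/4}+\varepsilon^{1/6}\}.$$

Granting the proposition for the moment, we prove the theorem and its corollary.

**Proof of Theorem 3.1.** Take a design for which the conclusions of Theorem 2.1 hold. For fixed $T$, (3.1) gives $\varepsilon\le CT^2B_n^2\chi_nn^{-1/2}\log^3n\to0$. Apply Proposition 3.1 and then let $T\to\infty$. For the last assertion, the stated decay implies $1+\sum_{0<|l|<n}|\gamma_l|=o(n^{1/2}\log^{-3}n)$. ■

**Proof of Corollary 3.1.** Let $s^2=\int(K_n-K_n')^2d\mu\ge cM_n$ and $\psi_n=(K_n-K_n')/s$. Then (A2) and (3.1) hold with $B_n^2=M_n/c$. By Bernstein's inequality, for almost every design, the averages of $K_n(x_i)$ and $K_n'(x_i)$ are $1+O((M_n\log n/n)^{1/2})$. Since $K_n^2\le M_nK_n$, and likewise for $K_n'$, it follows that

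$$nw_i/s=a_i+e_i,\qquad \|e\|_2^2=O(M_n\log n).$$

Hence $Var(\sum e_i\xi_i)\le\chi_n\|e\|_2^2=o(n)$, whereas $\|a\|_2^2\sim n$. Theorem 3.1 now applies. ■

Two lemmas are needed for the proposition. The first is the standard covariance inequality for associated r.v.s; see Newman (1980) and Bulinski and Shashkin (2007).

**Lemma 3.1.** Let $\{X_l\}$ be associated and square integrable. Let $F$ be an $L$-Lipschitz function of $X_0$. Let $G$ be a function of finitely many other $X_l$, and $\Lambda$-Lipschitz in each. Then

$$|Cov(F,G)|\le L\Lambda\sum_l|Cov(X_0,X_l)|,$$

the sum being over the arguments of $G$.

**Proof.** The functions $LX_0\pm F$ and $\Lambda\sum X_l\pm G$ are nondecreasing, so the four covariances between them have the same sign. Adding them in pairs gives $|Cov(F,G)|\le|Cov(LX_0,\Lambda\sum X_l)|$. ■

**Lemma 3.2.** Let $\{X_i\}$ be strictly stationary and associated, with mean 0, variance $\nu\le1$, $|X_i|\le T$, and covariances satisfying (B3). Let $W=\sum b_iX_i$, with $b$, $T$ and $\varepsilon$ as in Proposition 3.1. If $|f|,|f'|,|f''|\le1$, then

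$$|\mathcal E[Wf(W)]-\nu\,\mathcal Ef'(W)|\le C(\varepsilon+\varepsilon^{1/3}).$$

**Proof.** Put $W^{(t)}=\sum_jb_jX_{j+t}$ and $y=(X_l)_{0<|l|<n}$. For $1\le i\le n$,

$$W^{(-i)}=b_iX_0+V_i(y),\qquad V_i(y)=\sum_{0<|l|<n}b_{i+l}y_l.$$

Define

$$H(y)=\sum_ib_if(V_i(y)),\qquad J(y)=\sum_ib_i^2f'(V_i(y)).$$

By stationarity and Taylor's formula,

$$\mathcal E[Wf(W)]=\sum_ib_i\,\mathcal E[X_0f(W^{(-i)})]=\mathcal E[X_0H]+\mathcal E[X_0^2J]+O(\beta T). \tag{3.3}$$

We have $|\mathcal EJ-\mathcal Ef'(W)|\le\beta$. Also, $J$ is $\beta$-Lipschitz in each coordinate, so Lemma 3.1 gives $|Cov(X_0^2,J)|\le2T\beta\chi_n$. As $\phi\ge1$, all these errors are at most $C\varepsilon$. It remains to bound $\mathcal E[X_0H]$, and three properties of $H$ are used for this.

First, $H$ differs from $\sum b_if(W^{(-i)})$ by at most $|X_0|$. The sequence $f(W^{(t)})$ is stationary, and its uncentered spectral measure has mass at most 1. Hence

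$$(\mathcal EH^2)^{1/2}\le\phi+1\le2\phi. \tag{3.4}$$

Second, let

$$D(y)=\max_{0<|l|<n}\Big|\frac{\partial H}{\partial y_l}\Big|=\max_{0<|l|<n}\Big|\sum_ib_ib_{i+l}f'(V_i(y))\Big|.$$

Replacing $V_i$ by $W^{(-i)}$ changes this by at most $\beta|X_0|$. The sequence $v_t=f'(W^{(t)})$ is stationary and bounded by 1. Therefore $\mathcal E\max_l|\sum_ib_ib_{i+l}v_{t-i}|$ does not depend on $t$. Averaging over $1\le t\le n$ and using (2.2), we obtain

$$\mathcal ED\le\Theta+\beta. \tag{3.5}$$

Third, let $y$ and $y+\Delta$ lie in the cube $[-T,T]^{2n-2}$, so that $\|\Delta\|_2^2\le2T\|\Delta\|_1$. Then

$$|H(y+\Delta)-H(y)|\le D(y)\|\Delta\|_1+\frac\beta2\sum_iV_i(\Delta)^2\le\{D(y)+\beta\phi^2T\}\|\Delta\|_1. \tag{3.6}$$

Now let $R,\kappa>0$, and let $\bar H$ be $H$ truncated to $[-R,R]$. By (3.6), on the subset $\{D\le\kappa\}$ of the cube, $\bar H$ is Lipschitz for the $\ell^1$ norm with constant $\Lambda=\kappa+\beta\phi^2T$. By McShane's extension theorem, it agrees there with a function $H^*$ which is $\Lambda$-Lipschitz everywhere and satisfies $|H^*|\le R$. From (3.4), (3.5) and Lemma 3.1,

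$$\begin{aligned}|\mathcal E[X_0H]|&\le T\,\mathcal E|H-\bar H|+2TR\,P(D>\kappa)+|Cov(X_0,H^*)|\\&\le\frac{4T\phi^2}{R}+\frac{2TR(\Theta+\beta)}{\kappa}+\chi_n(\kappa+\beta\phi^2T).\end{aligned}$$

With $R=T\phi^2\varepsilon^{-1/3}$ and $\kappa=\varepsilon^{1/3}/\chi_n$, this is at most $7\varepsilon^{1/3}+\varepsilon$. ■

**Proof of Proposition 3.1.** We may assume that $\varepsilon\le1$. Let $X_i$ be $\xi_i$ truncated to $[-T,T]$ and then centered. The $X_i$ are associated and bounded by $2T$. Both $X_i$ and $\xi_i-X_i$ are 1-Lipschitz functions of $\xi_i$, so by Lemma 3.1 their covariances at lag $l\ne0$ are bounded by $|\gamma_l|$. Moreover, $Var(\xi_0-X_0)\le\tau(T)$, whence $0\le1-\nu\le2\tau(T)^{1/2}$ for $\nu=Var(X_0)$. Since $|r(l)|\le\Theta$ for $l\neq0$,

$$Var\Big(\sum b_i(\xi_i-X_i)\Big)\le\tau(T)+\chi_n\Theta\le\tau(T)+\varepsilon. \tag{3.7}$$

For a 1-Lipschitz test function, the solution $f$ of Stein's equation satisfies $|f|,|f'|,|f''|\le2$ (Chen et al. (2011), Lemma 2.4). By Lemma 3.2, applied with $2T$, and (3.7), the Wasserstein distance from $\sum b_i\xi_i$ to $N(0,1)$ is at most $C\{\tau(T)^{1/2}+\varepsilon^{1/3}\}$. The Kolmogorov distance to $N(0,1)$ is at most a constant times the square root of the Wasserstein distance. ■

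## 4 Sharpness of the Exponent

In this section $\psi_n=\psi$ is a fixed bounded function, and constants may depend on it.

**Theorem 4.1.** Under (A1)–(A2) with $\psi_n=\psi$, the following hold for almost every design.

(i) There is a stationary Gaussian PA sequence, with mean 0, variance 1 and $\gamma_l=O(l^{-1/2}\log l)$, for which $\limsup Var(W_n)>3/2$. Hence $W_n$ does not converge in distribution to $N(0,1)$.

(ii) For each large $n$ there is a strictly stationary PA sequence, with mean 0, variance 1, $\mathcal E\xi_0^4\le C$ and

$$\gamma_l\le C\{l^{-1}\log(l+1)\}^{1/2},\qquad l\ge1,$$

such that, along these error laws,

$$W_n\xrightarrow{d}(3/2)^{1/2}U+N.$$

Here $U$ is uniform on $[-1,1]$, and $N$ is standard normal and independent of $U$. Hence no centering and scaling of $W_n$ produces a nondegenerate normal limit.

Write $R_n(\theta)=|\sum b_je^{\mathrm ij\theta}|^2=\sum_lr(l)e^{\mathrm il\theta}$, and let $\langle\cdot\rangle$ denote the average over $\theta\in[0,2\pi]$. The next lemma is of a familiar type; compare Borwein and Lockhart (2001).

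**Lemma 4.1.** For almost every design:

(i) $\max_{l\ne0}|r(l)|\le C(\log n/n)^{1/2}$ for all large $n$;

(ii) $\langle R_n^2P\rangle\to2\langle P\rangle$ for every continuous function $P\ge0$.

**Proof.** (i) For $l>0$, the sum $\sum_ia_ia_{i+l}$ has bounded martingale differences. Apply Azuma's inequality and the Borel–Cantelli lemma.

(ii) Let $A(\theta)=n^{-1/2}\sum a_je^{\mathrm ij\theta}$. Taking expectations over the design,

$$\mathcal E|A(\theta)|^4=2+\Big|n^{-1}\sum_je^{2\mathrm ij\theta}\Big|^2+O(n^{-1}).$$

Hence $\mathcal E\langle|A|^4P\rangle\to2\langle P\rangle$. The map $a\mapsto\langle|A|^4P\rangle^{1/4}$ is a seminorm. It is Lipschitz with constant $(\max P/n)^{1/4}$, because $\langle|A|^4\rangle\le\|a\|_2^4/n$. By (II), its difference from its mean tends to 0 almost surely and in $L^4$. As $\|a\|_2^2/n\to1$, the assertion holds almost surely for each $P$. A countable dense family containing $P=1$ gives it for all $P$ at once. ■

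**Proof of Theorem 4.1(i).** We use a generalized Riesz product, as in Bourgain (1993). Starting with $P_0=1$ and $n_0=1$, put

$$P_k=P_{k-1}R_{n_k}/\langle P_{k-1}R_{n_k}\rangle,\qquad \delta_k=n_k^{-1/2}\log n_k,$$

and let $p_k(l)$ be the Fourier coefficients of $P_k$. By Lemma 4.1, the $n_k$ can be chosen successively so large that $P_k$ has degree at most $2n_k$ and

$$\sup_l|p_k(l)-p_{k-1}(l)|\le\delta_k\le\frac{2^{-k}}{100\,n_{k-1}},\qquad \langle P_kR_{n_k}\rangle\ge1.9.$$

The limit $p(l)=\lim_kp_k(l)$ is positive definite, with $p(0)=1$. So is the sequence

$$c(l)=p(l)+\sum_k\delta_k\Big(2-\frac{|l|}{2n_k}\Big)_+$$

positive definite, since triangular functions are. For $l\ne0$, the $k$th triangular term dominates $|p_k(l)-p_{k-1}(l)|$. Hence

$$0\le c(l)\le3\sum_{k:\,4n_k>|l|}\delta_k=O(|l|^{-1/2}\log|l|).$$

The Gaussian sequence with $\gamma_l=c(l)/c(0)$ is PA by Pitt (1982). Finally, $c(0)\le1.02$ and

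$$c(0)\,Var(W_{n_k})\ge\sum_lp(l)r(l)\ge\langle P_kR_{n_k}\rangle-2n_k\sum_{j>k}\delta_j\ge1.88.\qquad■$$

For part (ii), we let the errors contain a moving average whose coefficients are the weights themselves. A small Gaussian term makes this sequence nearly associated. Very rare runs of extreme values then make it exactly associated.

Let $Z_t,Z_t'$ be standard normal, $U_t$ uniform on $[-1,1]$, and $\eta_t\in\{-1,0,1\}$ with $P(\eta_t=1)=P(\eta_t=-1)=n^{-10}$, all independent. Put $\rho=2\Phi-1$, so that $\rho(Z_t)$ is uniform on $[-1,1]$ and $0\le\rho'\le1$. With $\delta=C_0(\log n/n)^{1/2}$ and $C_0$ a large constant, let

$$X_i=\sum_tb_{i-t}\,\rho(Z_t)+(\delta/n)^{1/2}\sum_{t=i+1}^{i+2n}Z_t'. \tag{4.1}$$

With $I_i=\{i-n,\ldots,i+n\}$, define

$$\zeta_i=\begin{cases}n,&\text{if }\eta_t=1\text{ for some }t\in I_i,\\-n,&\text{if no such }t\text{ exists and }\eta_t=-1\text{ for some }t\in I_i,\\X_i+U_i\text{ truncated to }[-n,n],&\text{otherwise.}\end{cases} \tag{4.2}$$

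This sequence is strictly stationary and $2n$-dependent. It is nondecreasing in the coordinates of $X$, $U$ and $\eta$.

**Lemma 4.2.** For almost every design, if $C_0$ is large enough, then $\{\zeta_i\}$ is PA for all large $n$.

**Proof.** It suffices to show that $Cov(F,G)\ge0$ for bounded, continuous, nondecreasing functions of finitely many $\zeta_i$ (Esary et al. (1967)). Let $\bar F(X,\eta)$ and $\bar G(X,\eta)$ be their averages over $U$. Independent r.v.s are PA, so $Cov(F,G)\ge Cov(\bar F,\bar G)$. Set

$$O_i\bar F=\bar F|_{\eta_i=1}-\bar F|_{\eta_i=-1}\ge0.$$

When $\eta_i=\pm1$, the values of $\zeta$ on $I_i$ do not depend on $X$ or $U$. Changing $\eta_i$, or changing $X$ and $U$ on $I_i$, has no effect on $\zeta$ outside $I_i$. Thus $O_i\bar F$ does not depend on $\eta_i$ or on $X_j$, $j\in I_i$. In particular, it does not depend on $Z_t$ for $i-n\le t<i$.

The derivative $\partial_j\bar F$ with respect to $X_j$ is half the averaged difference between the values of $F$ at $U_j=1$ and $U_j=-1$. For $j\in I_i$, both values lie between those at $\eta_i=-1$ and $\eta_i=1$. Hence

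$$0\le\partial_j\bar F\le\tfrac12O_i\bar F,\qquad j\in I_i, \tag{4.3}$$

and the same holds for $\bar G$.

Let $\omega=(Z,Z',\eta)$. For $0\le u\le1$, let $\omega^u$ be a copy of $\omega$ constructed independently coordinate by coordinate. Each Gaussian coordinate is jointly normal with the original, with correlation $u$. Each $\eta_t$ is retained with probability $u$ and resampled otherwise. Then $Cov(\bar F,\bar G)$ is the integral over $[0,1]$ of the derivative of $\mathcal E[\bar F(\omega)\bar G(\omega^u)]$. By the usual interpolation formula (see Houdré et al. (1998)), this derivative is

$$\sum_{i,j}\mathcal E[K_{ij}\,\partial_i\bar F(\omega)\,\partial_j\bar G(\omega^u)]+\sum_i\mathcal E\,C_i, \tag{4.4}$$

where

$$K_{ij}=\sum_tb_{i-t}b_{j-t}\,\rho'(Z_t)\rho'(Z_t^u)+\delta\Big(2-\frac{|i-j|}{n}\Big)_+.$$

Here $C_i$ is the covariance of $\bar F(\omega)$ and $\bar G(\omega^u)$ with respect to a common value of $\eta_i$, the other coordinates being held fixed. All sums in (4.4) are finite.

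Put $m_i=\mathcal E[O_i\bar F(\omega)\,O_i\bar G(\omega^u)]\ge0$. Express $C_i$ as half the expected product of the differences at two independent values of $\eta_i$. Every such product is nonnegative. Retaining only the values $\{-1,1\}$ gives

$$\mathcal E\,C_i\ge n^{-20}m_i. \tag{4.5}$$

If $i=j$ or $|i-j|\ge n$, then $K_{ij}\ge0$. Otherwise, the second term of $K_{ij}$ is at least $\delta$. The first is a sum of at most $n$ independent terms, each bounded by $C/n$, and its mean is at most $|r(i-j)|$ in absolute value. By Lemma 4.1(i) and Hoeffding's inequality, $P(K_{ij}<0)\le n^{-22}$ if $C_0$ is large. Also, $K_{ij}\ge-1$.

Now $K_{ij}$ depends only on the pairs $(Z_t,Z_t^u)$ with $i-n\le t<i$, so it is independent of $O_i\bar F(\omega)\,O_i\bar G(\omega^u)$. By (4.3), the first sum in (4.4) is at least $-\frac14(2n)n^{-22}\sum_im_i$. Together with (4.5), this shows that (4.4) is nonnegative. ■

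**Proof of Theorem 4.1(ii).** All moments of $X_i+U_i$ are bounded uniformly in $n$. It differs from $\zeta_i$ on an event of probability $O(n^{-9})$. By Hölder's inequality, the difference has $L^4$ norm $O(n^{-1})$. Consequently, $\mathcal E\zeta_0^4\le C$ and $Var(\zeta_0)\to2/3$. For $l\ne0$,

$$Cov(\zeta_0,\zeta_l)=\tfrac13r(l)+\delta(2-|l|/n)_++O(n^{-1})\le C(\log n/n)^{1/2},$$

and this covariance vanishes for $|l|>2n$. Let $\xi_i$ be $\zeta_i$ standardized. By Lemma 4.2 it has all the stated properties, and only the limit remains to be identified.

The Gaussian term in (4.1) has variance $2\delta$, so its weighted sum has variance at most $2\delta\phi^2(b)\to0$. The differences $\zeta_i-X_i-U_i$, and the centering, contribute $O(n^{-1/2})$ in $L^2$. Therefore

$$\sum_ib_i(\zeta_i-\mathcal E\zeta_i)=\rho(Z_0)+\sum_{t\ne0}r(t)\rho(Z_t)+\sum_ib_iU_i+o_P(1).$$

The three displayed terms are independent, and the first is uniform on $[-1,1]$. By Lemma 4.1, $\max_{t\ne0}|r(t)|\to0$ and $\sum_{t\ne0}r(t)^2=\langle R_n^2\rangle-1\to1$. By the Lindeberg theorem, each of the other two terms converges to $N(0,1/3)$. Division by $(2/3)^{1/2}$ gives the stated limit. It is not normal, since its characteristic function has real zeros. The last assertion follows from the convergence of types theorem. ■

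**Remark 4.1.** Theorems 3.1 and 4.1 determine the critical exponent for almost every design and a fixed bounded $\psi$. They do not determine the critical power of the logarithm, the threshold for shrinking bandwidths, or whether specially constructed designs can do better. The non-normal limit in Theorem 4.1(ii) uses error laws which vary with $n$. For a single law, part (i) shows only that the normalization by the variance under independence fails.

## References

Borwein, P., and Lockhart, R. (2001). The expected $L_p$ norm of random polynomials. *Proceedings of the American Mathematical Society* **129**, 1463–1472.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bourgain, J. (1993). On the spectral type of Ornstein's class one transformations. *Israel Journal of Mathematics* **84**, 53–63.

Bulinski, A. (2011). On the Newman conjecture. arXiv:1104.4180.

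Bulinski, A., and Shashkin, A. (2007). *Limit Theorems for Associated Random Fields and Related Systems*. World Scientific, Singapore.

Chen, L.H.Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer, Berlin.

Csörgő, S., and Mielniczuk, J. (1999). Random-design regression under long-range dependent errors. *Bernoulli* **5**, 209–224.

Diaconis, P., and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics* **12**, 793–815.

Efromovich, S. (1999). How to overcome the curse of long-memory errors. *IEEE Transactions on Information Theory* **45**, 1735–1741.

Esary, J.D., Proschan, F., and Walkup, D.W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics* **38**, 1466–1474.

Foucart, S., and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, New York.

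Goldstein, L., and Wiroonsri, N. (2018). Stein's method for positively associated random variables with applications to the Ising and voter models, bond percolation, and contact process. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **54**, 385–421.

Herrndorf, N. (1984). An example on the central limit theorem for associated sequences. *Annals of Probability* **12**, 912–917.

Houdré, C., Pérez-Abreu, V., and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *Journal of Fourier Analysis and Applications* **4**, 651–668.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics* **67**, 1877–1904.

Liang, H.-Y., and Jing, B.-Y. (2005). Asymptotic properties for estimates of nonparametric regression models based on negatively associated sequences. *Journal of Multivariate Analysis* **95**, 227–245.

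Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. *Communications in Mathematical Physics* **74**, 119–128.

Peligrad, M., and Utev, S. (1997). Central limit theorem for linear processes. *Annals of Probability* **25**, 443–456.

Pitt, L.D. (1982). Positively correlated normal variables are associated. *Annals of Probability* **10**, 496–499.

Robinson, P.M. (1997). Large-sample inference for nonparametric regression with dependent errors. *Annals of Statistics* **25**, 2054–2083.

Roussas, G.G. (2001). Fixed design regression under association. In *Selected Proceedings of the Symposium on Inference for Stochastic Processes*, IMS Lecture Notes – Monograph Series **37**.

Rudelson, M., and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics* **61**, 1025–1045.

Sudakov, V.N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Mathematics Doklady* **19**, 1578–1582.

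Tropp, J.A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* **8**, 1–230.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* **7**, 633–655.
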